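# Canonical rank of a high-order tensor from the ranks and couplings of its third-order TT-cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Canonical Polyadic Decomposition (CPD) whose factors have full column rank is known to be a Tensor Train (TT) of coupled third-order CPDs of the same rank. We ask how the canonical rank of a tensor is related to the canonical ranks of its TT-cores when this condition is dropped. For every minimal TT decomposition, over any field, we prove that the rank of the tensor is at least the sum of the ranks of the cores minus the sum of the TT-ranks. Equality is attained for all TT-ranks at least 2 and an explicit range of core ranks. It follows that the smallest canonical rank compatible with given TT-ranks is one plus half their total variation, provided that they are at least 2 and that each mode size exceeds the corresponding jump. For complex tensors of even order $Q\ge4$, this number can be arbitrarily close to $Q/2$ times the border rank. Finally, if all TT-ranks equal $\rho$, and $\kappa$ is the least number of cores whose removal leaves trains of coupled CPDs, then the rank lies between $\rho+\kappa$ and $\rho^{\kappa+1}$. Both bounds are attained. Over $\mathbb R$ or $\mathbb C$, $\kappa$ is computed with polynomially many exact operations.

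**Keywords:** Canonical polyadic decomposition, tensor trains, tensor rank, border rank, coupled decompositions.

## 1. Introduction

Low-rank models make it possible to store and analyze tensors of high order. The CPD writes a $Q$-order tensor as a sum of rank-one terms. It is compact and often unique, but the least number of terms, called the canonical rank, is NP-hard to compute [4]. The TT decomposition [2] writes the same tensor as a chain of cores $\mathcal G_1,\dots,\mathcal G_Q$ of order at most three. Its ranks $R_1,\dots,R_{Q-1}$ are matrix ranks and are obtained by the TT-SVD algorithm.

Zniyed, Boyer, de Almeida and Favier [1] built their JIRAFE method on a link between the two models. If the factors of a rank-$R$ CPD have full column rank, then all TT-ranks equal $R$, each inner core is a third-order CPD of rank $R$, and consecutive cores are coupled through a change-of-basis matrix. They point out that this description fails for rank-deficient factors, and they leave open the structure of the cores when the rank exceeds the dimensions. Particular patterns of linear dependence were studied in [5].

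In this work, we ask a quantitative question about these trains. *If the cores have different ranks, or fail to be coupled, what does this cost in the canonical rank of the whole tensor?* The standard bounds take a maximum along the train, since the rank is at least that of each unfolding and of each core. We show that the costs add up. For every minimal TT decomposition,

$$
\operatorname{rank}\mathcal X\;\ge\;\sum_{q=1}^{Q}\operatorname{rank}\mathcal G_q-\sum_{q=1}^{Q-1}R_q. \tag{1}
$$

For a train of coupled rank-$R$ CPDs, this reads $R\ge QR-(Q-1)R$. Our contributions are the following.

- For an arbitrary CPD, each core is shown to be a third-order CPD whose second factor consists of an explicit number of columns of the corresponding factor (Theorem 1). This gives (1) (Theorem 2), which dominates every other homogeneous linear lower bound in these quantities (Theorem 3 and Remark 2).

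- The TT-ranks of tensors of rank at most $R$ are characterized, when they are at least 2 and the mode sizes satisfy $N_q>|R_q-R_{q-1}|$ (Theorem 4). The resulting bound can exceed the border rank by a factor arbitrarily close to $Q/2$, for even $Q\ge4$ (Theorem 5).

- The coupled structure of [1] is shown to hold piecewise for every tensor of rank $R$, with at most $2R-2$ exceptional inner cores, whatever the order. The number of exceptions also bounds the rank from above (Theorem 6).

- The inequality is applied to uncoupled third-order CPDs and to iterated multiplication in algebras. For Kronecker powers of the $Q$-order W tensor, it raises the lower bound $Q\,2^n-o(2^n)$ of [11] to $(2Q-3)2^n-o(2^n)$.

Some ingredients are classical. The projection in the proof of Theorem 1 is a form of the substitution method [9], and cutting the train at a single bond amounts to Sylvester's rank inequality. Lovitz and Petrov [8] gave a different extension of that inequality, in terms of the ranks and Kruskal ranks of a given set of factors. Bounds that grow linearly with the order were obtained for powers of W tensors [10, 11] and for persistent tensors [12]. Inequality (1) applies to every tensor and requires no knowledge of a CPD. Other work on TT-ranks compares them with the ranks of other networks [6] or describes the feasible TT singular values [7].

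Sections 2 and 3 fix the notation and recall the TT decomposition. Section 4 proves (1). Section 5 deals with TT-ranks, and Section 6 with broken couplings. Section 7 concludes, and the longer proofs are in the Appendix.

## 2. Notations and algebraic background

Tensors have order $Q\ge3$, size $N_1\times\dots\times N_Q$ and entries in a field $\mathbb K$, which is arbitrary unless stated otherwise. They are assumed to be nonzero. The symbols $\otimes$ and $\odot$ denote the outer and Khatri-Rao products. We write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. The number of nonzero entries of a matrix $T$ is $\operatorname{nnz}T$.

**Definition 1.** A CPD with $R$ terms is an expression

$$
\mathcal X=[\![P_1,\dots,P_Q]\!]=\sum_{k=1}^R p_{1,k}\otimes\dots\otimes p_{Q,k},
$$

where $p_{q,k}$ is the $k$-th column of the factor $P_q$. The least possible $R$ is $\operatorname{rank}\mathcal X$. Over $\mathbb C$, the border rank $\underline{\operatorname{rank}}\,\mathcal X$ is the least $R$ such that $\mathcal X$ is a limit of tensors of rank at most $R$.

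Splitting the modes into two groups gives a matrix, called an unfolding. Its rank is at most the rank of the tensor and, over $\mathbb C$, at most the border rank. We denote by $X_{(q)}$ the unfolding whose rows are indexed by the modes $1,\dots,q$, and by $L_q$ its column space. We set $L_0=\mathbb K$ and $L_Q=\mathbb K\mathcal X$.

## 3. Tensor Train decomposition

**Definition 2.** A TT decomposition of $\mathcal X$ consists of cores $\mathcal G_q$ of size $R_{q-1}\times N_q\times R_q$, with $R_0=R_Q=1$, such that

$$
\mathcal X(i_1,\dots,i_Q)=G_1(i_1)\cdots G_Q(i_Q),\qquad G_q(i)=\mathcal G_q(:,i,:).
$$

It is *minimal* if $R_q=\operatorname{rank}X_{(q)}$ for all $q$. These numbers are then the TT-ranks of $\mathcal X$. The cores $\mathcal G_2,\dots,\mathcal G_{Q-1}$ are called *inner*.

Every tensor has a minimal decomposition, and the TT-SVD algorithm without truncation returns one [2]. The $\alpha$-th entries of $G_1(i_1)\cdots G_q(i_q)$ and of $G_{q+1}(i_{q+1})\cdots G_Q(i_Q)$ define the left and right *interface vectors* $u_{q,\alpha}$ and $w_{q,\alpha}$. They satisfy $\mathcal X=\sum_\alpha u_{q,\alpha}\otimes w_{q,\alpha}$. The next lemma is standard [3].

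**Lemma 1.** *A train is minimal if and only if, for each $q$, both families $(u_{q,\alpha})_\alpha$ and $(w_{q,\alpha})_\alpha$ are linearly independent. In that case $(u_{q,\alpha})_\alpha$ is a basis of $L_q$. Two minimal trains of the same tensor are related by $G'_q(i)=M_{q-1}G_q(i)M_q^{-1}$, with nonsingular matrices $M_q$.*

*Proof.* The interface vectors give a factorization of $X_{(q)}$ with inner dimension $R_q$. This proves the first two statements. The last follows by changing the basis of each $L_q$. ∎

**Definition 3.** For a *window* $[a,b]=\{a,\dots,b\}$, the *sub-train* $\mathcal Y_{[a,b]}$ is the tensor of size $R_{a-1}\times N_a\times\dots\times N_b\times R_b$ with entries $\big(G_a(i_a)\cdots G_b(i_b)\big)(\alpha,\beta)$.

Thus $\mathcal Y_{[q,q]}=\mathcal G_q$, and

$$
u_{b,\beta}=\sum_\alpha u_{a-1,\alpha}\otimes\mathcal Y_{[a,b]}(\alpha,:,\dots,:,\beta). \tag{2}
$$

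From now on, trains are minimal. By Lemma 1, the ranks of the sub-trains depend only on $\mathcal X$.

**Lemma 2.** *The train $(I,\mathcal G_a,\dots,\mathcal G_b,I)$ is a minimal decomposition of $\mathcal Y_{[a,b]}$. In particular, $\operatorname{rank}\mathcal Y_{[a,b]}\ge\max(R_{a-1},R_b)$.*

*Proof.* The tensor $\mathcal X$ is obtained from $\mathcal Y_{[a,b]}$ by applying the injective maps $e_\alpha\mapsto u_{a-1,\alpha}$ and $e_\beta\mapsto w_{b,\beta}$ to its first and last modes. Hence the successive unfoldings of $\mathcal Y_{[a,b]}$ have ranks $R_{a-1},\dots,R_b$. ∎

## 4. CPD-Train without rank conditions: the rank of a tensor and the ranks of its cores

We first describe the cores of an arbitrary CPD. Each core uses only part of the columns of its factor, and the number it needs is governed by the growth of the Khatri-Rao ranks.

**Theorem 1.** *Let $\mathcal X=[\![P_1,\dots,P_Q]\!]$ be a CPD with $R$ nonzero terms. Set $\ell_0=1$ and $\ell_q=\operatorname{rank}(P_q\odot\dots\odot P_1)$. For every window $[a,b]$, there are matrices $A,B$ and a set $J\subseteq[R]$ with*

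$$
|J|=R_{a-1}+\ell_b-\ell_{a-1}
$$

*such that*

$$
\mathcal Y_{[a,b]}=[\![A,\;P_a(:,J),\dots,P_b(:,J),\;B]\!].
$$

*Proof.* See Appendix 8.1. ∎

For factors of full column rank, $\ell_q=R_q=R$ for $1\le q<Q$. Then $J=[R]$, and we recover the third-order CPDs of [1, Theorem 4]. In general, the increments of $\ell_q$ have sum at most $R-1$, and all the cores must share this total.

**Theorem 2.** *For any $0=q_0<q_1<\dots<q_m=Q$,*

$$
\operatorname{rank}\mathcal X\;\ge\;\sum_{j=1}^m\operatorname{rank}\mathcal Y_{[q_{j-1}+1,\,q_j]}-\sum_{j=1}^{m-1}R_{q_j}. \tag{3}
$$

*In particular, (1) holds. If all TT-ranks equal $\rho$, then*

$$
\operatorname{rank}\mathcal X-\rho\;\ge\;\sum_{q=2}^{Q-1}(\operatorname{rank}\mathcal G_q-\rho).
$$

*Proof.* Apply Theorem 1 to a CPD with $R=\operatorname{rank}\mathcal X$ terms. For each $j$,

$$
\operatorname{rank}\mathcal Y_{[q_{j-1}+1,\,q_j]}-R_{q_{j-1}}\le\ell_{q_j}-\ell_{q_{j-1}}.
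$$

The right-hand sides sum to $\ell_Q-1\le R-1$. Since $R_0=1$, this gives (3). The other statements follow by taking $q_j=j$ and using $\operatorname{rank}\mathcal G_1=R_1$ and $\operatorname{rank}\mathcal G_Q=R_{Q-1}$. ∎

For example, the W tensor $\mathcal W_Q=\sum_q e_1^{\otimes(q-1)}\otimes e_2\otimes e_1^{\otimes(Q-q)}$ has TT-ranks 2 and inner cores of rank 3. The bound is $2+(Q-2)=Q$, which is its rank.

**Remark 1.** Any lower bounds on the ranks of the cores may be inserted in (1). For complex tensors with all $N_q=2$, the cores are matrix pencils, and their exact ranks are given by their Kronecker forms [16].

The next theorem shows that (1) is attained over a wide range of its parameters.

**Theorem 3.** *Let $R_1,\dots,R_{Q-1}\ge2$ and $R_0=R_Q=1$. Let $r_1,\dots,r_Q$ be integers with*

$$
0\le r_q-\max(R_{q-1},R_q)\le\big\lfloor\min(R_{q-1},R_q)^2/4\big\rfloor .
$$

*There is a tensor of size $r_1\times\dots\times r_Q$, with TT-ranks $R_q$ and cores of ranks $r_q$, for which equality holds in (1).*

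*Proof.* See Appendix 8.2. ∎

**Remark 2.** Suppose that a linear form in the core ranks and the TT-ranks is a lower bound on the rank of every $Q$-order tensor. Take the data $(r_q,R_q)$ of any tensor and multiply them by a large integer. The scaled data satisfy the hypotheses of Theorem 3, so the form is at most the right-hand side of (1) on them. By homogeneity, the same holds on the original data. Thus (1) dominates every such bound.

## 5. TT-ranks of a CPD with arbitrary factors

With rank-deficient factors, the TT-ranks may rise and fall along the train. Set

$$
V=1+\sum_{q=1}^Q(R_q-R_{q-1})_+=1+\frac12\sum_{q=1}^Q|R_q-R_{q-1}|,
$$

and write $V(\mathcal X)$ for its value on the TT-ranks of $\mathcal X$.

**Theorem 4.** *Every tensor satisfies $\operatorname{rank}\mathcal X\ge V(\mathcal X)$. Conversely, let $R_1,\dots,R_{Q-1}\ge2$, and let $N_q\ge|R_q-R_{q-1}|+1$ for all $q$. Then there is a tensor of size $N_1\times\dots\times N_Q$ with these TT-ranks and with rank $V$.*

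*Proof.* By Lemma 2, $\operatorname{rank}\mathcal G_q\ge R_{q-1}+(R_q-R_{q-1})_+$. Inserting this in (1) gives the bound. For the converse, see Appendix 8.2. ∎

Under the stated conditions, a sequence is therefore the sequence of TT-ranks of a tensor of rank at most $R$ if and only if $V\le R$. For instance, the TT-ranks $(5,2,5,2,5)$ force rank at least 11, and rank 11 occurs.

**Remark 3.** Neither condition in the converse can be dropped. The TT-ranks $(2,1,2)$ give $V=3$, but they describe an outer product of two rank-2 matrices, which has rank 4. The TT-ranks $(4,2,4)$ give $V=6$. In size $4\times2\times2\times4$, however, they force $\mathcal X=\sum_{i,j,k}e_{ik}\otimes e_i\otimes e_j\otimes e_{kj}$ up to changes of basis, and the unfolding of this tensor along the modes $\{1,3\}$ has rank 8.

### 5.1. Comparison with the border rank

Each TT-rank is a lower bound on the border rank, and $V$ is computed from the TT-ranks alone. Nevertheless, $V$ can be much larger than the border rank.

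**Theorem 5.** *Let $Q=2m\ge4$ and $\mathbb K=\mathbb C$. Over all $Q$-order tensors of all sizes,*

$$
\sup_{\mathcal X}\frac{V(\mathcal X)}{\underline{\operatorname{rank}}\,\mathcal X}=m .
$$

*Proof.* See Appendix 8.3. ∎

On the tensors constructed there, Theorem 4 is stronger than every lower bound that also holds for the border rank. This includes the ranks of all unfoldings, in all orderings of the modes. The construction uses the idea of Schönhage [13], extended to higher orders in [14], of approximating several tensors with one common set of rank-one terms.

## 6. Trains with broken couplings

We now turn to the coupling between the cores. The following definition isolates the structure found in [1, Theorem 4].

**Definition 4.** A window $[a,b]\subseteq[2,Q-1]$ is *coupled* if $R_{a-1}=\dots=R_b$ and there are nonsingular matrices $M_{a-1},\dots,M_b$ and matrices $P_a,\dots,P_b$ such that

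$$
\mathcal G_q=[\![M_{q-1},P_q,M_q^{-T}]\!],\qquad a\le q\le b.
$$

Equivalently, $G_q(i)=M_{q-1}\operatorname{diag}(P_q(i,:))M_q^{-1}$. The *break number* $\kappa$ is the least number of inner cores whose removal leaves only coupled runs of consecutive inner cores.

**Lemma 3.** *The window $[a,b]$ is coupled if and only if $\operatorname{rank}\mathcal Y_{[a,b]}=R_{a-1}=R_b$.*

*Proof.* If the window is coupled, then $\mathcal Y_{[a,b]}=[\![M_{a-1},P_a,\dots,P_b,M_b^{-T}]\!]$, and Lemma 2 gives its rank.

Conversely, let $\mathcal Y_{[a,b]}=[\![A,P_a,\dots,P_b,B]\!]$ have $\rho=R_{a-1}=R_b$ nonzero terms. The first and last unfoldings have rank $\rho$, so $A$ and $B$ are nonsingular. Consider the train with end cores $A$ and $B^T$ and inner slices $\operatorname{diag}(P_q(i,:))$. Its interface vectors are nonzero outer products containing distinct columns of $A$ or of $B$, so they are independent. This train is therefore minimal. By Lemmas 1 and 2, it differs from $(I,\mathcal G_a,\dots,\mathcal G_b,I)$ by changes of basis. ∎

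### 6.1. Break number and canonical rank

**Theorem 6.** *With $R_{\max}=\max_qR_q$, every tensor satisfies*

$$
\frac{R_1+R_{Q-1}+\kappa}{2}\;\le\;\operatorname{rank}\mathcal X\;\le\;R_{\max}^{\,\kappa+1}. \tag{4}
$$

*If all TT-ranks equal $\rho$, then*

$$
\rho+\kappa\;\le\;\operatorname{rank}\mathcal X\;\le\;\rho^{\,\kappa+1}. \tag{5}
$$

*For every $\rho\ge2$ and $0\le\kappa\le Q-2$, each bound in (5) is attained for suitable mode sizes. Over $\mathbb R$ or $\mathbb C$, Algorithm 1 computes $\kappa$ from a minimal train with a number of exact arithmetic operations and comparisons polynomial in $Q$, $\max_qN_q$ and $R_{\max}$.*

*Proof.* See Appendix 8.4. ∎

In particular, a tensor of rank $R$ has $\kappa\le2R-2$, whatever its order and the ranks of its factors.

---

**Algorithm 1** Computation of the break number

**Input:** a minimal train $\mathcal G_1,\dots,\mathcal G_Q$.
**Output:** a smallest set $\mathcal B$ of inner cores to remove.

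1. Set $a\leftarrow2$ and $\mathcal B\leftarrow\emptyset$.
2. For $b=2,\dots,Q-1$: if $[a,b]$ is not coupled, add $b$ to $\mathcal B$ and set $a\leftarrow b+1$.
3. Return $\mathcal B$.

---

The test in step 2 is a simultaneous diagonalization, described in Appendix 8.4.

### 6.2. Trains of uncoupled third-order CPDs

Suppose that all TT-ranks equal $\rho$ and that each inner core has the form $\mathcal G_q=[\![A_q,P_q,B_q]\!]$, with $A_q,B_q$ nonsingular and $P_q$ of full column rank. The mismatch between two consecutive cores is the matrix $T_q=B_q^TA_{q+1}$, for $2\le q\le Q-2$. The model of [1] corresponds to every $T_q$ being a scaled permutation matrix.

**Corollary 1.** *In this setting, for every set $S\subseteq[2,Q-2]$ without two consecutive elements,*

$$
\operatorname{rank}\mathcal X\ge\rho+\sum_{q\in S}(\operatorname{nnz}T_q-\rho).
$$

*If $K$ of the matrices $T_q$ are not scaled permutation matrices, then $\operatorname{rank}\mathcal X\ge\rho+\lceil K/2\rceil$. The latter bound is attained for all $\rho\ge2$ and $K\le Q-3$.*

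*Proof.* In terms of the columns of the factors,

$$
\mathcal Y_{[q,q+1]}=\sum_{s,t}T_q(s,t)\;a_{q,s}\otimes p_{q,s}\otimes p_{q+1,t}\otimes b_{q+1,t}.
$$

The vectors $p_{q,s}\otimes p_{q+1,t}$ are independent, and so are the vectors $a_{q,s}\otimes b_{q+1,t}$. The corresponding unfolding shows that this tensor has rank exactly $\operatorname{nnz}T_q$. Apply (3) to the windows $[q,q+1]$, $q\in S$, completed by single cores. For the second bound, note that a nonsingular $T_q$ has more than $\rho$ nonzero entries unless it is a scaled permutation matrix. Let $S$ consist of every other one of the $K$ indices.

For equality, take the end cores and all $P_q,B_q$ equal to $I$, and $A_2=I$. Choose the other $A_q$ so that $T_q=I+e_1e_2^T$ for $K$ consecutive indices and $T_q=I$ otherwise. Then $\mathcal X$ is the sum of the $\rho$ terms $e_s^{\otimes Q}$ and of $K$ terms $e_1^{\otimes q}\otimes e_2^{\otimes(Q-q)}$. Two consecutive terms of the second kind differ in only one mode, so their sum has rank one. ∎

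### 6.3. Trains with identical cores

Let $\mathcal A$ be a unital associative algebra of dimension $d$. Let $\mathcal T_k(\mathcal A)$ be the tensor of order $k+1$ of the map $(a_1,\dots,a_k)\mapsto a_1\cdots a_k$.

**Corollary 2.** *For $k\ge2$,*

$$
\operatorname{rank}\mathcal T_k(\mathcal A)\ge d+(k-1)\big(\operatorname{rank}\mathcal T_2(\mathcal A)-d\big).
$$

*Proof.* The train $(I,\mathcal T_2(\mathcal A),\dots,\mathcal T_2(\mathcal A),I)$, with $k-1$ inner cores, represents $\mathcal T_k(\mathcal A)$. Setting arguments equal to 1 shows that each $X_{(q)}$, $1\le q\le k$, has rank $d$. The train is thus minimal, and Theorem 2 applies. ∎

The Alder–Strassen theorem states that $\operatorname{rank}\mathcal T_2(\mathcal A)\ge2d-\tau$, where $\tau$ is the number of maximal two-sided ideals [9, Theorem 17.14]. Corollary 2 extends it to $\operatorname{rank}\mathcal T_k(\mathcal A)\ge kd-(k-1)\tau$. For $\mathbb C[x]/(x^d)$, this is the value found in [12].

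For $\mathcal A=\mathbb C[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$, the tensor $\mathcal T_{Q-1}(\mathcal A)$ is, up to changes of basis, the $n$-th Kronecker power $\mathcal W_Q^{\boxtimes n}$. Zuiddam, using a theorem of Bläser, proved that $\operatorname{rank}\mathcal T_2(\mathcal A)\ge3\cdot2^n-o(2^n)$ [11, Proposition 7]. Hence, for fixed $Q$ and $n\to\infty$,

$$
\operatorname{rank}\mathcal W_Q^{\boxtimes n}\ge(2Q-3)\,2^n-o(2^n).
$$

For every $Q\ge4$, this improves the bound $Q\,2^n-o(2^n)$ of [11, Theorem 11].

## 7. Conclusion

The canonical rank of a tensor is at least the sum of the ranks of its minimal TT-cores minus the sum of its TT-ranks. Every rise of the TT-ranks and every excess in the rank of a core therefore requires additional rank-one terms, and these costs add up along the train. As a consequence, the coupled structure behind JIRAFE holds for any tensor of rank $R$ outside at most $2R-2$ inner cores.

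Two cases of the characterization in Theorem 4 remain open: TT-ranks equal to one, and mode sizes below the stated threshold. Our statements concern exact decompositions, and the detection of breaks from noisy cores is left for future work.

## 8. Appendix

### 8.1. Proof of Theorem 1

Set

$$
x_k=p_{1,k}\otimes\dots\otimes p_{a-1,k},\qquad y_k=p_{a,k}\otimes\dots\otimes p_{b,k},
$$

with $x_k=1$ if $a=1$. These vectors are nonzero. Let $E=\operatorname{span}\{x_k\}$ and $E'=\operatorname{span}\{x_k\otimes y_k\}$. These spaces have dimensions $\ell_{a-1}$ and $\ell_b$, and the CPD shows that $L_{a-1}\subseteq E$ and $L_b\subseteq E'$.

- Choose $H\subseteq[R]$ such that $(x_k)_{k\in H}$ is a basis of a complement of $L_{a-1}$ in $E$. Then $|H|=\ell_{a-1}-R_{a-1}$.

- The vectors $x_k\otimes y_k$, $k\in H$, are independent, because the $x_k$ are independent and the $y_k$ are nonzero. Complete them to a basis $(x_k\otimes y_k)_{k\in H\cup J}$ of $E'$, with $J$ disjoint from $H$. Then $|J|=\ell_b-\ell_{a-1}+R_{a-1}$.

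- Since $u_{b,\beta}\in L_b\subseteq E'$, we can write
$$
u_{b,\beta}=\sum_{k\in H\cup J}B(\beta,k)\,x_k\otimes y_k. \tag{6}
$$

- Let $\pi:E\to L_{a-1}$ be the projection that vanishes on $x_k$ for $k\in H$. For $k\in J$, write $\pi(x_k)=\sum_\alpha A(\alpha,k)\,u_{a-1,\alpha}$.

By (2), the map $\pi\otimes\mathrm{id}$ fixes $u_{b,\beta}$. Applying it to (6) removes the terms indexed by $H$ and gives

$$
u_{b,\beta}=\sum_\alpha u_{a-1,\alpha}\otimes\sum_{k\in J}A(\alpha,k)B(\beta,k)\,y_k .
$$

The vectors $u_{a-1,\alpha}$ are independent. Comparing with (2), we obtain

$$
\mathcal Y_{[a,b]}(\alpha,:,\dots,:,\beta)=\sum_{k\in J}A(\alpha,k)B(\beta,k)\,y_k,
$$

which is the announced CPD. ∎

### 8.2. Proofs of Theorems 3 and 4

We construct a layered graph whose paths are the terms of a CPD.

**The graph.** Layer $q$, for $0\le q\le Q$, has $R_q$ nodes, of which $s_q$ are called *early* and $t_q$ *late*. Take $(s_0,t_0)=(1,0)$ and $(s_Q,t_Q)=(0,1)$. For the other layers, take $s_q=\lfloor R_q/2\rfloor$ and $t_q=\lceil R_q/2\rceil$, which are both positive. The edges of step $q$ go from layer $q-1$ to layer $q$.

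- If $R_q\ge R_{q-1}$, match each node of layer $q-1$ with a node of the same kind in layer $q$. Join one fixed early node of layer $q-1$ to all the remaining nodes of layer $q$.

- If $R_q<R_{q-1}$, match each node of layer $q$ with a node of the same kind in layer $q-1$. Join all the remaining nodes of layer $q-1$ to one fixed late node of layer $q$.

This gives $\max(R_{q-1},R_q)$ edges. In the two cases respectively, the number of pairs (early in layer $q-1$, late in layer $q$) that are not yet joined is

$$
s_{q-1}t_q-(t_q-t_{q-1})\ge s_{q-1}t_{q-1},\qquad s_{q-1}t_q-(s_{q-1}-s_q)\ge s_qt_q .
$$

In both cases it is at least $\lfloor\min(R_{q-1},R_q)^2/4\rfloor$. We can therefore add early-to-late edges until step $q$ has exactly $r_q$ distinct edges.

**Counting the paths.** Every node lies on a path from layer 0 to layer $Q$, and no edge goes from a late node to an early one. Each early node outside layer 0 has exactly one incoming edge. Each late node outside layer $Q$ has exactly one outgoing edge. A complete path is thus determined by its unique early-to-late edge, and each such edge lies on a complete path. Step $q$ has $s_q$ early-to-early edges and $t_{q-1}$ late-to-late edges. The number of complete paths is therefore

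$$
\sum_{q=1}^Q(r_q-s_q-t_{q-1})=\sum_{q=1}^Qr_q-\sum_{q=1}^{Q-1}R_q. \tag{7}
$$

**The tensor.** Label the edges of step $q$ with standard basis vectors of $\mathbb K^{N_q}$, so that two edges of this step with a common endpoint have different labels. Define

$$
\mathcal G_q=\sum_{(\alpha,\beta)\text{ edge of step }q}e_\alpha\otimes\operatorname{label}(\alpha,\beta)\otimes e_\beta .
$$

The resulting tensor $\mathcal X$ is the sum, over all complete paths, of the outer products of their labels. Its rank is thus at most (7).

A path starting at layer 0 is determined by its labels. Hence the left interface vectors of a given layer are nonzero and have disjoint supports. The same argument, read backwards, applies to the right interface vectors. By Lemma 1, the train is minimal.

For Theorem 3, take $N_q=r_q$ and give all the edges of step $q$ different labels. The slices $G_q(i)$ are then $r_q$ distinct matrices $e_\alpha e_\beta^T$, so $\operatorname{rank}\mathcal G_q=r_q$. Together with (7), this gives equality in (1).

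For Theorem 4, take $r_q=\max(R_{q-1},R_q)$. Step $q$ then consists of isolated edges and one star with $|R_q-R_{q-1}|+1$ edges, so $N_q$ labels suffice. The number (7) equals $V$, and the lower bound of Theorem 4 gives $\operatorname{rank}\mathcal X=V$. ∎

### 8.3. Proof of Theorem 5

Two consecutive steps contribute at most $R_{\max}-1$ to the sum of the ascents. Hence

$$
V\le1+m(R_{\max}-1)\le m\,\underline{\operatorname{rank}}\,\mathcal X .
$$

It remains to construct tensors that approach this ratio.

**The tensor.** Fix $p\ge2$, and let $k=(k_1,\dots,k_Q)$ range over $[p]^Q$. Each mode $t$ has basis vectors $x_1,\dots,x_p$, together with further basis vectors $z_t(k)$. For odd $t$, there is one vector $z_t(k)$ for each $k$. For even $t$, the vector $z_t(k)$ depends only on $(k_1,\dots,k_t)$, and there is one for each such prefix. For $S\subseteq[Q]$, define

$$
\mathcal Z_S=\sum_k\ \bigotimes_{t=1}^Q
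\begin{cases}z_t(k),&t\in S,\\ x_{k_t},&t\notin S,\end{cases}
\qquad\text{and}\qquad
\mathcal X=\sum_{j=1}^m\mathcal Z_{\{2j-1,2j\}} .
$$

**Its TT-ranks.** Projecting mode $2j-1$ onto the span of the vectors $z_{2j-1}(k)$ leaves only $\mathcal Z_{\{2j-1,2j\}}$. Cut the terms of this tensor after mode $2j-1$. Their left parts are distinct basis tensors, because they contain $z_{2j-1}(k)$. Their right parts are also distinct, because they contain $z_{2j}(k),x_{k_{2j+1}},\dots,x_{k_Q}$. Therefore $R_{2j-1}\ge p^Q$.

Now cut after mode $2i$, where $1\le i<m$. For $j\le i$, the right parts of the terms of $\mathcal Z_{\{2j-1,2j\}}$ take $p^{Q-2i}$ values. For $j>i$, the left parts take $p^{2i}$ values. Therefore $R_{2i}\le mp^{Q-2}$, and

$$
V(\mathcal X)\ge1+\sum_{j=1}^m(R_{2j-1}-R_{2j-2})\ge mp^Q-m(m-1)p^{Q-2}. \tag{8}
$$

**Its border rank.** Give the modes the weights $\omega_{2j}=j$ and $\omega_{2j-1}=2m-j$, and set $\omega(S)=\sum_{t\in S}\omega_t$. The tensor

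$$
\mathcal Z(\varepsilon)=\sum_k\bigotimes_{t=1}^Q\big(x_{k_t}+\varepsilon^{\omega_t}z_t(k)\big)=\sum_{S\subseteq[Q]}\varepsilon^{\omega(S)}\mathcal Z_S
$$

has rank at most $p^Q$.

Call $S$ *light* if it has no odd element, or if its only odd element is its largest element. Let $t=Q$ in the first case, and let $t$ be that odd element in the second. In the terms of $\mathcal Z_S$, the index $k_t$ then occurs only in mode $t$. Summing over $k_t$ inside that mode gives $\operatorname{rank}\mathcal Z_S\le p^{Q-1}$.

If $S$ is not light, one of the following holds.

- It contains two distinct odd elements $2i-1$ and $2j-1$. Then $\omega(S)\ge4m-i-j>2m$.

- It contains exactly one odd element $2j-1$, and an even element $2i$ with $i\ge j$. Then $\omega(S)\ge2m$, with equality only for $S=\{2j-1,2j\}$.

It follows that

$$
\mathcal X=\lim_{\varepsilon\to0}\ \varepsilon^{-2m}\Big(\mathcal Z(\varepsilon)-\sum_{S\text{ light}}\varepsilon^{\omega(S)}\mathcal Z_S\Big).
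$$

Hence $\underline{\operatorname{rank}}\,\mathcal X\le p^Q+2^Qp^{Q-1}$. Together with (8), this shows that the ratio tends to $m$ as $p\to\infty$. ∎

### 8.4. Proof of Theorem 6

**Optimality of the sweep.** Every window contained in a coupled window is coupled. Algorithm 1 finds $|\mathcal B|$ disjoint windows that are not coupled, and removing their last cores leaves only coupled runs. Any admissible set of removed cores must meet each of these windows. Hence $|\mathcal B|=\kappa$.

**Lower bounds.** Partition $[1,Q]$ into these $\kappa$ windows and single cores. For a part $[a,b]$, set

$$
\delta_{[a,b]}=2\operatorname{rank}\mathcal Y_{[a,b]}-R_{a-1}-R_b .
$$

This is nonnegative by Lemma 2, and (3) can be rewritten as

$$
2\operatorname{rank}\mathcal X\ge2+\sum_{\text{parts}}\delta_{[a,b]} .
$$

The end cores contribute $R_1-1$ and $R_{Q-1}-1$. By Lemma 3, each of the $\kappa$ uncoupled windows contributes at least 1, and at least 2 if $R_{a-1}=R_b$. This proves the lower bounds in (4) and (5).

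**Upper bounds.** The removed cores separate $\kappa+1$ coupled runs, some of which may be empty. On a nonempty run,

$$
G_a(i_a)\cdots G_b(i_b)=\sum_s\Big(\prod_{q=a}^bP_q(i_q,s)\Big)M_{a-1}e_s\,e_s^TM_b^{-1}.
$$

On an empty run, use $I=\sum_se_se_s^T$. Each sum has at most $R_{\max}$ terms. Substitute these expressions in the train and fix one index $s$ for each run. Each removed core and each end core is then reduced to a vector in its own mode, so the resulting term has rank at most one. There are at most $R_{\max}^{\kappa+1}$ such terms.

**Equality in (5).** For the lower bound, apply Theorem 3 with $r_q=\rho+1$ for $\kappa$ inner cores and $r_q=\rho$ for the others. The rank is $\rho+\kappa$. The break number is at least $\kappa$ by Lemma 3, and at most $\kappa$ by the lower bound in (5).

For the upper bound, take $\kappa$ inner cores equal to $\sum_{s,t}e_s\otimes e_{st}\otimes e_t$, which has rank $\rho^2$. Take the other inner cores equal to $\sum_se_s\otimes e_s\otimes e_s$, and the end cores equal to $I$. This train is minimal and has break number $\kappa$. The terms of the tensor are indexed by $(s_0,\dots,s_\kappa)\in[\rho]^{\kappa+1}$. The first mode, the $\kappa$ special modes and the last mode carry

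$$
s_0,\quad(s_0,s_1),\quad\dots,\quad(s_{\kappa-1},s_\kappa),\quad s_\kappa .
$$

Assign these modes alternately to the rows and the columns of an unfolding, and assign the other modes arbitrarily. Each side determines all the indices $s_j$, so this unfolding has rank $\rho^{\kappa+1}$.

**Testing a window.** Let $\mathbb K=\mathbb R$ or $\mathbb C$. First check that $R_{a-1}=\dots=R_b$, and call this value $\rho$. For each $q\in[a,b]$, look for a nonsingular matrix

$$
C_q=\sum_i\theta^{\,i-1}G_q(i)
$$

by trying $\rho(N_q-1)+1$ distinct values of $\theta$. In a coupled window, $P_q$ has no zero column by Lemma 2. Then $\det C_q$ is a nonzero polynomial in $\theta$ of degree at most $\rho(N_q-1)$, and the search succeeds. If it fails, the window is not coupled.

Otherwise, set $F_{a-1}=I$, $F_q=C_a\cdots C_q$ and

$$
D_{q,i}=F_{q-1}\,G_q(i)\,F_q^{-1}.
$$

The window is coupled if and only if the matrices $D_{q,i}$ are simultaneously diagonalizable over $\mathbb K$. Indeed, if it is coupled, then every $M_{a-1}^{-1}F_qM_q$ is diagonal, so $M_{a-1}$ diagonalizes all the $D_{q,i}$. Conversely, if $U$ diagonalizes them all, then $M_q=F_q^{-1}U$ satisfies Definition 4.

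Simultaneous diagonalizability means that the matrices commute and that their minimal polynomials have simple roots in $\mathbb K$. This is decided by matrix products, polynomial greatest common divisors and, over $\mathbb R$, Sturm sequences. Each test uses polynomially many operations, and the algorithm performs $Q-2$ tests. ∎

## References

[1] Y. Zniyed, R. Boyer, A. L. F. de Almeida, G. Favier, High-order tensor estimation via trains of coupled third-order CP and Tucker decompositions, Linear Algebra Appl. 588 (2020) 304–337.

[2] I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011) 2295–2317.

[3] S. Holtz, T. Rohwedder, R. Schneider, On manifolds of tensors of fixed TT-rank, Numer. Math. 120 (2012) 701–731.

[4] J. Håstad, Tensor rank is NP-complete, J. Algorithms 11 (1990) 644–654.

[5] Y. Zniyed, S. Miron, R. Boyer, D. Brie, Uniqueness of tensor train decomposition with linear dependencies, in: Proc. IEEE CAMSAP, 2019.

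[6] K. Ye, L.-H. Lim, Tensor network ranks, arXiv:1801.02662.

[7] S. Krämer, A geometric description of feasible singular values in the tensor train format, arXiv:1701.08437.

[8] B. Lovitz, F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, arXiv:2103.15633.

[9] P. Bürgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

[10] L. Chen, E. Chitambar, R. Duan, Z. Ji, A. Winter, Tensor rank and stochastic entanglement catalysis for multipartite pure states, Phys. Rev. Lett. 105 (2010) 200501.

[11] J. Zuiddam, A note on the gap between rank and border rank, Linear Algebra Appl. 525 (2017) 33–44; arXiv:1504.05597.

[12] M. Gharahi, V. Lysikov, Persistent tensors and multiqudit entanglement transformation, Quantum 8 (2024) 1238.

[13] A. Schönhage, Partial and total matrix multiplication, SIAM J. Comput. 10 (1981) 434–455.

[14] M. Christandl, F. Gesmundo, M. Michałek, J. Zuiddam, Border rank non-additivity for higher order tensors, arXiv:2007.05458.

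[15] T. G. Kolda, B. W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009) 455–500.

[16] J. Ja'Ja', Optimal evaluation of pairs of bilinear forms, SIAM J. Comput. 8 (1979) 443–462.
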